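# Message Passing Variance Predictions Bound the MMSE of Every Measurement Matrix in Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Sparse Bayesian Learning (SBL), message passing replaces the posterior covariance matrix by a scalar fixed point equation. The resulting variances are known to be correct for certain large random measurement matrices. We study them for an arbitrary matrix of arbitrary size. For any i.i.d. hyperprior and any noise level, we prove that no matrix of given total power has an average Mean Squared Error (MSE) below the value that message passing predicts for a tight frame. The excess over this value controls the sum of the squared errors of the per component predictions, so an optimal sum MSE forces the individual variances to be correct. For bounded hyperpriors, we determine the prediction error up to constant factors, and show that Equiangular Tight Frames (ETFs) minimize the sum MSE up to an additive constant independent of the dimensions. We also prove a sharp bound on the noise amplification of a random subset of the columns of any matrix. This establishes the asymptotic optimality of the MANOVA values of the noise amplification and of the Shannon transform, conjectured by Haikin, Zamir and their coauthors.**

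## I. Introduction

Consider recovering $\boldsymbol x$ from $\boldsymbol y=\mathbf A\boldsymbol x+\boldsymbol v$, where $\mathbf A$ is a known $N\times M$ matrix, $N\le M$, and $\boldsymbol v$ is white noise. SBL [1], [2] models each $x_i$ as Gaussian with its own precision $\alpha_i$, drawn from a hyperprior. Given the precisions, the exact posterior variances require a matrix inversion. Approximate Message Passing (AMP) and Vector AMP (VAMP) [3] instead predict the variance of $x_i$ to be $1/(\alpha_i+\lambda)$, with one scalar $\lambda$ for all components.

Thomas and Slock [4] stress that a correct sum MSE and correct per component variances are separate matters. They show that the per component predictions hold in the large system limit for i.i.d. $\mathbf A$ and known hyperparameters. A related analysis of multiuser receivers appears in [5], and learned hyperparameters are considered in [6]. Beyond i.i.d. matrices, limiting spectra are known for Fourier matrices [7], [8]. Random column subsets of ETFs and other incoherent tight frames have the MANOVA spectrum, as observed in [9] and proved in [10].

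These results evaluate particular families of matrices. They do not say whether another matrix could do better. For fixed powers, optimal matrices are known from the theory of spreading sequences [11], and optimal frames for one or two erasures are studied in [12], [13]. For a random subset containing a constant fraction of the columns, it has been conjectured that no family of frames asymptotically beats the MANOVA values of the noise amplification and the Shannon transform [14], [15]. The supporting theorem is a bound on the spectral moments of orders two, three and four [16], which does not give the conjectured bound on an inverse. To our knowledge, no asymptotically sharp MSE bound valid for all matrices was known in this setting.

### A. Contributions of this paper

- For every matrix, hyperprior and noise level, the sum MSE is at least the VAMP prediction for a tight frame, plus a multiple of the squared per component prediction errors (Theorem 1). This is the main result. It involves no large system limit.
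- For bounded hyperpriors, the per component error is comparable to an explicit function of the matrix (Theorem 2). It follows that Theorem 1 is sharp up to an additive constant and that ETFs attain it. We obtain the same conclusions for the mutual information.
- We bound the noise amplification of $k$ random columns of any matrix, for every $k$ (Theorem 3). The bound is sharp up to a factor $1+1/|N-k|$ and converges to the conjectured MANOVA value.

## II. SBL Data Model

*Notation:* $(\cdot)^H$ is the conjugate transpose, and $\|\cdot\|$, $\|\cdot\|_F$ are the spectral and Frobenius norms. We write $f\lesssim g$ if $f$ is at most a constant times $g$, and $f\asymp g$ if also $g\lesssim f$.

The prior variances $\xi_i=1/\alpha_i$ are i.i.d. with an arbitrary law $P$ on $[0,\infty)$ that is not a point mass. This includes the Gamma hyperprior on $\alpha_i$ and the Bernoulli–Gaussian model. With $\boldsymbol\Xi=\mathrm{Diag}(\xi_i)$,
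$$\boldsymbol x\,|\,\boldsymbol\xi\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Xi),\qquad \boldsymbol v\sim\mathcal{CN}(\mathbf 0,\gamma^{-1}\mathbf I),$$
and $\boldsymbol v$ is independent of $(\boldsymbol x,\boldsymbol\xi)$. The matrix $\mathbf A$ is deterministic, has columns $\boldsymbol a_i$, and obeys only the power constraint
$$\|\mathbf A\|_F^2\le M. \tag{1}$$
Put $\delta=N/M$. We call $\mathbf A$ *tight* if $\mathbf A\mathbf A^H=\delta^{-1}\mathbf I$. An ETF is a tight $\mathbf A$ with unit norm columns for which all $|\boldsymbol a_i^H\boldsymbol a_j|$, $i\ne j$, are equal.

Let $\mathbf H=\sqrt\gamma\,\mathbf A$, with columns $\boldsymbol h_i$, and let $\mathbf C=\mathbf I+\mathbf H\boldsymbol\Xi\mathbf H^H$. The posterior covariance given $\boldsymbol\xi$, and its average trace, are
$$\boldsymbol\Sigma=\boldsymbol\Xi-\boldsymbol\Xi\mathbf H^H\mathbf C^{-1}\mathbf H\boldsymbol\Xi,\qquad \mathrm{MSE}(\mathbf A)=\mathrm E\,\mathrm{tr}\,\boldsymbol\Sigma .$$
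As in [4], the hyperparameters are known to the estimator. A lower bound on $\mathrm{MSE}(\mathbf A)$ therefore also applies to every estimator that has to learn them.

Define $\mathbf C_i=\mathbf C-\xi_i\boldsymbol h_i\boldsymbol h_i^H$ and the exact *extrinsic precision*
$$\lambda_i=\boldsymbol h_i^H\mathbf C_i^{-1}\boldsymbol h_i\in[0,\|\boldsymbol h_i\|^2].$$
Neither depends on $\xi_i$. By the matrix inversion lemma,
$$\mathbf C^{-1}\boldsymbol h_i=\frac{\mathbf C_i^{-1}\boldsymbol h_i}{1+\xi_i\lambda_i},\qquad \Sigma_{ii}=\frac{\xi_i}{1+\xi_i\lambda_i}=\frac1{\alpha_i+\lambda_i}. \tag{2}$$
The prediction $1/(\alpha_i+\lambda)$ thus replaces $\lambda_i$ by $\lambda$. We measure its total per component error by
$$V_\lambda(\mathbf A)=\sum_{i=1}^M\mathrm E\min\{(\lambda_i-\lambda)^2,1\}.$$

For $\xi\sim P$, introduce the scalar functions
$$t(\lambda)=\mathrm E\frac1{1+\xi\lambda},\quad m(\lambda)=\mathrm E\frac{\xi}{1+\xi\lambda},\quad d=\lambda m,\quad q=\lambda t,\quad w=\frac mt .$$
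They satisfy $d=1-t=wq$ and $t=1/(1+w\lambda)$. Here $m$ is the MSE of one component and $d$ is the number of degrees of freedom it uses. The function $w$ is an effective prior variance, known in physics as the coherent potential [17].

Let $\mathrm E_i$ denote expectation over $\xi_i$ alone. From (2),
$$\mathrm E_i\Sigma_{ii}=m(\lambda_i),\quad \mathrm E_i[\boldsymbol h_i^H\mathbf C^{-1}\boldsymbol h_i]=q(\lambda_i),\quad \mathrm E_i[\xi_i\mathbf C^{-1}\boldsymbol h_i]=w(\lambda_i)\,\mathrm E_i[\mathbf C^{-1}\boldsymbol h_i]. \tag{3}$$
Write $\langle f\rangle=\frac1M\sum_i\mathrm Ef(\lambda_i)$, so that $\mathrm{MSE}(\mathbf A)=M\langle m\rangle$. Let $\mathbf K=\mathrm E\,\mathbf C^{-1}$, which satisfies $\mathbf 0\prec\mathbf K\preceq\mathbf I$. The definition of $\mathbf C$ gives the first identity below, and its expected trace gives the second:
$$\sum_i\xi_i\mathbf C^{-1}\boldsymbol h_i\boldsymbol h_i^H=\mathbf I-\mathbf C^{-1},\qquad \frac1N\mathrm{tr}\,\mathbf K=1-\frac{\langle d\rangle}\delta . \tag{4}$$

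## III. Variance Predictions as a Universal Bound

We first recall the message passing predictions. For i.i.d. entries of variance $1/N$, the large system fixed point studied in [4] is $d(\lambda)/\delta+\lambda/\gamma=1$. For a general matrix, the state evolution of VAMP [3] with Gaussian priors has the fixed point
$$\frac1M\mathrm{tr}\big(w(\lambda)^{-1}\mathbf I+\mathbf H^H\mathbf H\big)^{-1}=m(\lambda).$$
For a tight frame this reduces to
$$\frac{d(\lambda)}\delta+\frac{q(\lambda)}\gamma=1. \tag{5}$$
The left side is continuous and strictly increasing. It tends to $0$ as $\lambda\to0$, and at $\lambda=\gamma$ it equals $d/\delta+t\ge1$. Hence (5) has a unique root $\lambda_*\in(0,\gamma]$.

A star denotes evaluation at $\lambda_*$, as in $m_*=m(\lambda_*)$. Note that $0<d_*<\delta$. The proofs use (5) only as the definition of $\lambda_*$.

### A. A matrix inequality and two scalar inequalities

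Combining a trace identity such as (4) with convexity is a known way to obtain converse bounds [11], [18]. On its own, (4) gives only $\langle d\rangle<\delta$ and makes no use of the power constraint. The next lemma brings in that constraint by whitening the columns with the averaged matrix $\mathbf K$.

**Lemma 1.** *If $\mathrm{MSE}(\mathbf A)<\infty$, then*
$$\frac{\langle d\rangle^2}{1-\langle d\rangle/\delta}\le\gamma\,\langle dw\rangle . \tag{6}$$

*Proof:* Since $w(\lambda_i)\le m(\lambda_i)/t(\|\boldsymbol h_i\|^2)$, all expectations below are finite. Put $\boldsymbol c_i=\mathbf K^{-1/2}\boldsymbol h_i$, a deterministic vector. By (4) and then (3),
$$\mathrm{tr}\{\mathbf K^{-1/2}(\mathbf I-\mathbf K)\}=\sum_i\mathrm E\big[\xi_i\boldsymbol c_i^H\mathbf C^{-1}\boldsymbol h_i\big]=\sum_i\mathrm E\big[\boldsymbol c_i^H\mathbf C^{-1}\,w(\lambda_i)\boldsymbol h_i\big].$$
Apply the Cauchy–Schwarz inequality for the inner product $\sum_i\mathrm E[\boldsymbol f_i^H\mathbf C^{-1}\boldsymbol g_i]$. The two squared norms are
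$$\sum_i\boldsymbol c_i^H\mathbf K\boldsymbol c_i=\|\mathbf H\|_F^2\le\gamma M,\qquad \sum_i\mathrm E\big[w(\lambda_i)^2q(\lambda_i)\big]=M\langle dw\rangle .$$
Therefore $\mathrm{tr}\{\mathbf K^{-1/2}-\mathbf K^{1/2}\}\le M\sqrt{\gamma\langle dw\rangle}$.

The function $x^{-1/2}-x^{1/2}$ is convex. By Jensen's inequality over the eigenvalues of $\mathbf K$ and by (4), the same trace is at least $M\langle d\rangle(1-\langle d\rangle/\delta)^{-1/2}$. Squaring gives (6). ∎

If all $\lambda_i$ were equal to one constant, (6) would say that this constant is at most $\lambda_*$. In general they fluctuate, and $dw$ need not be a concave function of $d$. The following lemma shows that the fluctuations still cannot lower the MSE.

**Lemma 2.** *There are constants $a_*>0$, $b_*\ge0$ and $c_0>0$, depending only on $P$ and $\lambda_*$, such that whenever $m(\lambda)<\infty$,*
$$d(\lambda)-d_*\ge-a_*\,(m(\lambda)-m_*), \tag{7}$$
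$$d(\lambda)\,(w(\lambda)-w_*)\le b_*\,(m(\lambda)-m_*)-c_0\min\{(\lambda-\lambda_*)^2,1\}. \tag{8}$$

*Proof:* Put $u=1/(1+\xi\lambda)$, $z=\xi u$ and $z_*=\xi/(1+\xi\lambda_*)$. Define
$$R_0(\lambda)=\frac{\mathrm E[z_*u\,\xi]}{\mathrm E[z_*u]},\qquad R_1(\lambda)=\frac{\mathrm E[u\,z_*]}{\mathrm E[u]},\qquad R_2(\lambda)=\frac{\mathrm E[\xi u\,z_*]}{\mathrm E[\xi u]}.$$
Each is the mean of an increasing function of $\xi$, under a fixed measure reweighted by $u$. Raising $\lambda$ to $\lambda'$ multiplies the weight by $(1+\xi\lambda)/(1+\xi\lambda')$, which decreases in $\xi$. By Chebyshev's association inequality, $R_0,R_1,R_2$ are nonincreasing.

They are also positive, and smooth for $\lambda>0$. Moreover $R_1(0)=m_*$. The number $-R_1'(\lambda_*)$ is the variance of $z_*$ under the reweighted law, which is positive because $P$ is not a point mass.

Direct subtraction gives
$$m-m_*=-(\lambda-\lambda_*)\,\mathrm E[zz_*],\qquad d-d_*=(\lambda-\lambda_*)\,\mathrm E[uz_*].$$
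Hence $d-d_*=-a(\lambda)(m-m_*)$, where $a=1/R_0$ is nondecreasing. Since $m$ is decreasing, $(a_*-a)(m-m_*)\ge0$. This is (7).

Next, using $t=1-\lambda m$,
$$tt_*(w-w_*)=mt_*-m_*t=-(\lambda-\lambda_*)\big(\mathrm E[zz_*]-mm_*\big).$$
Since $\lambda z=1-u$, we also have $\lambda(\mathrm E[zz_*]-mm_*)=t\,(m_*-R_1)$. Together with $\mathrm E[zz_*]=mR_2$, these identities yield
$$d\,(w-w_*)=b(\lambda)\,(m-m_*),\qquad b(\lambda)=\frac{m_*-R_1(\lambda)}{t_*R_2(\lambda)}.$$
The numerator of $b$ is nonnegative and nondecreasing, and the denominator is positive and nonincreasing. So $b$ is nonnegative and nondecreasing, and $b'(\lambda_*)>0$.

Both $b_*-b$ and $m-m_*$ are therefore nonincreasing, and both vanish at $\lambda_*$ with nonzero derivative. Their product is at least $c_0\min\{(\lambda-\lambda_*)^2,1\}$ for some $c_0>0$. This is (8). ∎

### B. The sum MSE and the per component variances

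**Theorem 1.** *There is a constant $c>0$, depending only on $P,\gamma,\delta$, such that every $N\times M$ matrix satisfying (1) obeys*
$$\mathrm{MSE}(\mathbf A)\ \ge\ M\,m_*+c\,V_{\lambda_*}(\mathbf A). \tag{9}$$

*Proof:* We may assume $\mathrm{MSE}(\mathbf A)<\infty$. The function $\psi(x)=x^2/(1-x/\delta)$ is convex on $[0,\delta)$. From (5) and $d_*=w_*q_*$,
$$\psi(d_*)=\gamma d_*w_*,\qquad \psi'(d_*)=\gamma w_*(1+\theta),\qquad\text{where }\ \theta=\frac{\delta}{\delta-d_*}>0 .$$
Bound the left side of (6) below by the tangent of $\psi$ at $d_*$. Dividing by $\gamma$ and subtracting $w_*\langle d\rangle$ gives
$$\theta w_*\big(\langle d\rangle-d_*\big)\le\big\langle d\,(w-w_*)\big\rangle .$$
Apply (7) on the left and (8) on the right, at each $\lambda_i$. The result is
$$(b_*+\theta w_*a_*)\big(\langle m\rangle-m_*\big)\ \ge\ \frac{c_0}M\,V_{\lambda_*}(\mathbf A).$$
This is (9) with $c=c_0/(b_*+\theta w_*a_*)$. ∎

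The constant can be taken uniform over $\delta\in[\delta_0,1]$ for any $\delta_0>0$. Indeed $\lambda_*$ then stays in a compact subset of $(0,\infty)$, and the functions in Lemma 2 are jointly smooth in $(\lambda,\lambda_*)$ on $(0,\infty)^2$.

By (9), any matrices with $\mathrm{MSE}(\mathbf A)=Mm_*+o(M)$ have $\lambda_i\to\lambda_*$ in probability for a uniformly chosen $i$. No randomness or structure of $\mathbf A$ is needed to pass from the sum MSE to the individual variances.

## IV. Matrices with Exact Variance Predictions

We now determine when a prediction $1/(\alpha_i+\lambda)$ is accurate. The scalar $\lambda>0$ is arbitrary, so the result covers AMP, VAMP and any other rule for choosing it. With $w=w(\lambda)$, put
$$\mathbf Q^0=\mathbf H^H(\mathbf I+w\mathbf H\mathbf H^H)^{-1}\mathbf H,\qquad \Delta_\lambda(\mathbf A)=\sum_i\big(Q^0_{ii}-q(\lambda)\big)^2+\sum_{i\ne l}|Q^0_{il}|^4 .$$

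**Theorem 2.** *Suppose $P$ is supported in $[0,\xi_{\max}]$ and $\|\mathbf H\|^2\le L$. Then*
$$V_\lambda(\mathbf A)\asymp\Delta_\lambda(\mathbf A).$$
*The constants depend only on $P,L,\lambda$, and are uniform for $\lambda$ in compact subsets of $(0,\infty)$.*

*Proof:* For $\boldsymbol\xi\in[0,\xi_{\max}]^M$, let $\mathbf Q=\mathbf H^H\mathbf C^{-1}\mathbf H$. Then $\mathbf 0\preceq\mathbf Q\preceq L\mathbf I$ and $\lambda_i\in[0,L]$. Define
$$\mathbf Y=\mathbf Q-\mathrm{Diag}\Big(\frac\lambda{1+\xi_i\lambda}\Big),\qquad \Phi(\boldsymbol\xi)=\sum_iY_{ii}^2+\sum_{i\ne l}|Y_{il}|^4 .$$
We have $w\in[0,\xi_{\max}]$ and $\Phi(w\mathbf 1)=\Delta_\lambda$. By (2),
$$Y_{ii}=\frac{\lambda_i-\lambda}{(1+\xi_i\lambda_i)(1+\xi_i\lambda)},\qquad\text{so}\qquad \sum_i\mathrm EY_{ii}^2\asymp V_\lambda . \tag{10}$$

Let $\boldsymbol\xi^{j\to g}$ denote $\boldsymbol\xi$ with entry $j$ replaced by $g\in[0,\xi_{\max}]$. The matrix inversion lemma gives
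$$\mathbf Q(\boldsymbol\xi^{j\to g})=\mathbf Q-s_j(g)\,\mathbf Q_{:,j}\mathbf Q_{j,:},\qquad s_j(g)=(g-\xi_j)\frac{1+\xi_j\lambda_j}{1+g\lambda_j}. \tag{11}$$
The coefficient $s_j(g)$ is bounded. By (2) and (10), the replacement changes each entry in row and column $j$ of $\mathbf Y$ by a bounded factor.

*Upper bound.* For $\tau\in[0,1]$, let $\mathrm E_\tau$ refer to independent entries, each drawn from $P$ with probability $\tau$ and equal to $w$ otherwise. With an independent $g\sim P$,
$$\frac{\mathrm d}{\mathrm d\tau}\mathrm E_\tau\Phi=\mathrm E_\tau\sum_j\big[\mathrm E_g\Phi(\boldsymbol\xi^{j\to g})-\Phi(\boldsymbol\xi^{j\to w})\big]. \tag{12}$$

We expand each term around $\boldsymbol\xi$. Let $\widetilde{\mathbf Q}$ be $\mathbf Q$ with its diagonal set to zero, and put $W_{il}=|\widetilde Q_{il}|^2$. Then $\|\widetilde{\mathbf Q}\|\le L$. The row sums of the symmetric matrix $\mathbf W$ are at most $L^2$, so $\|\mathbf W\|\le L^2$. Also $\|\mathbf W\|_F^2\le\Phi$. Define $F_{ii}=2Y_{ii}$ and $F_{il}=4|Y_{il}|^2Y_{il}$ for $i\ne l$, so that $\|\mathbf F\|_F^2\lesssim\Phi$.

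After either replacement, the terms of $\Phi$ in row or column $j$ total $O(Y_{jj}^2+(\mathbf W^2)_{jj})$. For the other terms, use (11), the expansion of a square, and
$$|z+h|^4=|z|^4+4|z|^2\mathrm{Re}(\bar zh)+O(|z|^2|h|^2+|h|^4).$$
Since $(\mathbf W^2)_{jj}\le L^4$, the $j$th bracket in (12) equals
$$-e_j\,\mathrm{Re}\sum_{i,l}\bar F_{il}\widetilde Q_{ij}\widetilde Q_{jl}+O\big(Y_{jj}^2+(\mathbf W^2)_{jj}+(\mathbf W^3)_{jj}\big),$$
where
$$e_j=\mathrm E_gs_j(g)-s_j(w)=\frac{(1+\xi_j\lambda_j)^2}{1+w\lambda_j}\,\mathrm E_g\frac{g-w}{1+g\lambda_j}.$$
The last expectation is Lipschitz in $\lambda_j$, and it vanishes at $\lambda_j=\lambda$ by the definition of $w$. Hence $|e_j|\lesssim|Y_{jj}|$. The first order terms therefore sum, in absolute value, to at most
$$\|\mathbf F\|_F\,\|\widetilde{\mathbf Q}\,\mathrm{Diag}(e_j)\,\widetilde{\mathbf Q}\|_F\le L^2\|\mathbf F\|_F\|\boldsymbol e\|\lesssim\Phi .$$
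The remainders also sum to $O(\Phi)$, because $\mathrm{tr}\,\mathbf W^3\le\|\mathbf W\|\,\|\mathbf W\|_F^2$. Gronwall's inequality applied to (12) now gives
$$\mathrm E_\tau\Phi\lesssim\Delta_\lambda,\qquad 0\le\tau\le1. \tag{13}$$
Taking $\tau=1$ and using (10) proves $V_\lambda\lesssim\Delta_\lambda$.

*Lower bound.* The resolvent identity reads $\mathbf Q^0-\mathbf Q=\mathbf Q^0(\boldsymbol\Xi-w\mathbf I)\mathbf Q$. By (3),
$$\mathrm E[(\boldsymbol\Xi-w\mathbf I)\mathbf Q]=\mathrm E\big[\mathrm{Diag}(w(\lambda_j)-w)\,\mathbf Q\big],\qquad \mathrm EQ_{ii}=\mathrm Eq(\lambda_i).$$
The functions $w(\cdot)$ and $q(\cdot)$ are Lipschitz on bounded intervals, so
$$\|\mathbf Q^0-\mathrm E\mathbf Q\|_F^2+\sum_i\big(\mathrm EQ_{ii}-q(\lambda)\big)^2\lesssim V_\lambda. \tag{14}$$

For $j\ne i$, resampling $\xi_j$ as $g\sim P$ and using (11) gives
$$-\mathrm{Cov}(Y_{ii},\xi_j)=\tfrac12\mathrm E\big[(g-\xi_j)s_j(g)|Q_{ij}|^2\big]\ge\frac{\mathrm{Var}(\xi)}{2(1+\xi_{\max}L)}\,\mathrm E|Q_{ij}|^2 .$$
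The centered $\xi_j$ are orthogonal, so Bessel's inequality gives $\sum_{j\ne i}\mathrm{Cov}(Y_{ii},\xi_j)^2\le\mathrm{Var}(\xi)\,\mathrm EY_{ii}^2$. Thus
$$\sum_{i\ne j}|\mathrm EQ_{ij}|^4\le\sum_{i\ne j}\big(\mathrm E|Q_{ij}|^2\big)^2\lesssim V_\lambda .$$
The entries of $\mathbf Q^0-\mathrm E\mathbf Q$ are bounded, so (14) also bounds the sum of their fourth powers. Combining these estimates proves $\Delta_\lambda\lesssim V_\lambda$. ∎

### A. Optimality of equiangular tight frames

Put
$$D(\mathbf A)=\sum_i(\|\boldsymbol a_i\|^2-1)^2+\sum_{i\ne j}|\boldsymbol a_i^H\boldsymbol a_j|^4 .$$

**Corollary 1.** *Let $P$ have bounded support and let $\delta\ge\delta_0>0$. The constants in (a) and (b) depend only on $P,\gamma,\delta_0$.*

*(a) For every tight $\mathbf A$,*
$$\mathrm{MSE}(\mathbf A)-Mm_*\ \asymp\ V_{\lambda_*}(\mathbf A)\ \asymp\ D(\mathbf A).$$

*(b) The minimum of $\mathrm{MSE}(\mathbf A)$ under (1) is $Mm_*+O(1)$. Every ETF has $\mathrm{MSE}(\mathbf A)=Mm_*+O(1)$ and $V_{\lambda_*}(\mathbf A)=O(1)$.*

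*(c) Along any sequence of matrices with bounded spectral norm satisfying (1), the conditions $\mathrm{MSE}(\mathbf A)=Mm_*+o(M)$, $V_{\lambda_*}=o(M)$ and $\Delta_{\lambda_*}=o(M)$ are equivalent.*

*Proof:* (a) Equation (5) can be written as $q_*(1+\gamma w_*/\delta)=\gamma$. For tight $\mathbf A$ and $\lambda=\lambda_*$, this gives $\mathbf Q^0=q_*\mathbf A^H\mathbf A$. Theorem 2 then yields $V_{\lambda_*}\asymp D$.

Tightness and (3) give $M\langle q\rangle=(\gamma/\delta)\,\mathrm{tr}\,\mathbf K$. By (4), the function $\chi=d/\delta+q/\gamma-1$ therefore has $\langle\chi\rangle=0$. Since $\chi(\lambda_*)=0$ and $\chi'(\lambda_*)>0$, on $[0,\gamma/\delta]$ we have
$$m(\lambda)-m_*=\frac{m'(\lambda_*)}{\chi'(\lambda_*)}\chi(\lambda)+O\big((\lambda-\lambda_*)^2\big).$$
Averaging gives $\mathrm{MSE}(\mathbf A)-Mm_*\lesssim V_{\lambda_*}$. The reverse inequality is Theorem 1.

(b) An ETF meets the Welch bound [19], so $|\boldsymbol a_i^H\boldsymbol a_j|^2=\frac{M-N}{N(M-1)}\le\frac1N$ and $D\le\delta^{-2}$. For arbitrary $N,M$, take $N$ rows of a Haar unitary matrix, scaled by $\delta^{-1/2}$. This *Haar frame* is tight and has $\mathrm E(\|\boldsymbol a_i\|^2-1)^2=O(M^{-1})$ and $\mathrm E|\boldsymbol a_i^H\boldsymbol a_j|^4=O(M^{-2})$. So some realization has $D=O(1)$. Now apply (a) and Theorem 1.

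(c) The first condition implies the second by Theorem 1. The converse holds because $m$ is Lipschitz and the $\lambda_i$ are bounded. The last two conditions are equivalent by Theorem 2. ∎

### B. Mutual information

The corresponding statement for $I(\mathbf A)=I(\boldsymbol x;\boldsymbol y\,|\,\boldsymbol\xi)=\mathrm E\log\det\mathbf C$ is easier. Its upper bound is an instance of constrained annealing [20].

**Proposition 1.** *If $\mathrm E\log(1+\xi)<\infty$, every matrix satisfying (1) has $I(\mathbf A)\le M\iota_*$, where*
$$\iota_*=\mathrm E\log\frac{1+\xi\lambda_*}{1+w_*\lambda_*}+\delta\log\Big(1+\frac{\gamma w_*}\delta\Big).$$
*Under the assumptions of Corollary 1, every tight $\mathbf A$ has $M\iota_*-I(\mathbf A)\lesssim D(\mathbf A)$.*

*Proof:* Let $J(\boldsymbol\xi)=\log\det\mathbf C-\sum_i\log(1+\xi_i\lambda_*)$. As a function of one $\xi_j$, $e^J$ has the form $(a+b\xi_j)/(1+\xi_j\lambda_*)$. Its mean is $at_*+bm_*$, which is its value at $\xi_j=w_*$. Hence $\mathrm Ee^{J}=e^{J(w_*\mathbf 1)}$, and Jensen's inequality gives $\mathrm EJ\le J(w_*\mathbf 1)$. By concavity of the logarithm,
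$$\log\det(\mathbf I+w_*\mathbf H\mathbf H^H)\le N\log(1+\gamma w_*/\delta),$$
with equality for tight $\mathbf A$. This proves the first claim.

For the second, apply (12) to $J$, with $\lambda=\lambda_*$. The $j$th bracket is
$$\mathrm E_g\log\frac{1+g\lambda_j}{1+g\lambda_*}-\log\frac{1+w_*\lambda_j}{1+w_*\lambda_*}.$$
It vanishes at $\lambda_j=\lambda_*$, and its derivative there is $m_*-w_*t_*=0$. So it is $O(Y_{jj}^2)$. By (13), $J(w_*\mathbf 1)-\mathrm EJ\lesssim\Delta_{\lambda_*}\asymp D(\mathbf A)$. ∎

For Bernoulli $P$, the active columns of a Haar frame form a MANOVA ensemble. Since Haar frames attain both bounds asymptotically, $m_*$ and $\iota_*$ are the MANOVA values. Theorem 1 and Proposition 1 show that no frame improves on them, at any noise level.

## V. Noise Amplification under Erasures

We finally treat the zero forcing criterion of [14], [15], in which exactly $k$ columns are active. Let $S$ be a uniformly random $k$-subset of the columns, and put $r=\min(k,N)$. Let $\sigma_1,\dots,\sigma_r$ be the singular values of $\mathbf A_S$. The noise amplification is
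$$\eta_k(\mathbf A)=\mathrm E\,\frac1r\sum_{l=1}^r\sigma_l^{-2}\in(0,\infty].$$

**Theorem 3.** *For every matrix satisfying (1) and every $1\le k\le M$,*
$$\eta_k(\mathbf A)\ \ge\ \frac NM\cdot\frac{M-r+1}{|N-k|+1}. \tag{15}$$

*Proof:* We may assume that every $\mathbf A_S$ with $|S|=k$ has rank $r$.

*Case $k\ge N$.* Put $\mathbf T=\mathbf A\mathbf A^H$, $\mathbf T_S=\mathbf A_S\mathbf A_S^H$ and $\boldsymbol c_j=\mathbf T^{-1/2}\boldsymbol a_j$. Since $\sum_j\boldsymbol c_j\boldsymbol c_j^H=\mathbf I$,
$$\mathrm{tr}\,\mathbf T_S^{-1}=\sum_{j\in S}\boldsymbol c_j^H\mathbf T_S^{-1}\boldsymbol c_j+\sum_{j\notin S}\boldsymbol c_j^H\mathbf T_S^{-1}\boldsymbol c_j. \tag{16}$$
Let $\nu=\mathrm{tr}\,\mathbf T^{-1/2}$. Every spanning set of columns $U$ satisfies
$$\sum_{j\in U}\boldsymbol c_j^H\mathbf T_U^{-1}\boldsymbol a_j=\nu,\qquad \sum_{j\in U}\ell_j=N,\qquad\text{where }\ \ell_j=\boldsymbol a_j^H\mathbf T_U^{-1}\boldsymbol a_j .$$
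Taking $U=S$, the Cauchy–Schwarz inequality shows that the first sum in (16) is at least $\nu^2/N$.

The second sum is empty if $k=M$. Otherwise take $|U|=k+1$. Then $\mathbf T_U^{-1}\boldsymbol a_j=(1-\ell_j)\mathbf T_{U\setminus j}^{-1}\boldsymbol a_j$, and Cauchy–Schwarz gives
$$\nu^2\le\Big(\sum_{j\in U}\boldsymbol c_j^H\mathbf T_{U\setminus j}^{-1}\boldsymbol c_j\Big)\sum_{j\in U}\ell_j(1-\ell_j),\qquad \sum_{j\in U}\ell_j(1-\ell_j)\le\frac{N(k+1-N)}{k+1}.$$
For uniform $U$ and uniform $j\in U$, the pair $(U\setminus j,\,j)$ is a uniform $k$-subset together with a uniform index outside it. So the second sum in (16) has mean at least $(M-k)\nu^2/(N(k+1-N))$. Adding the two bounds,
$$\mathrm E\,\mathrm{tr}\,\mathbf T_S^{-1}\ge\frac{\nu^2}N\cdot\frac{M-N+1}{k-N+1}.$$
Jensen's inequality and (1) give $\nu^2\ge N^3/M$, which proves (15).

*Case $k\le N$.* For $0\le s\le k-1$, choose a uniform $s$-subset $U$ and a uniform index $i\notin U$. Let $z_i>0$ be the squared distance from $\boldsymbol a_i$ to the span of $\mathbf A_U$, and put $f_s(p)=\mathrm Ez_i^{-p}$. The diagonal entries of an inverse Gram matrix are such inverse squared distances, so $\eta_k=f_{k-1}(1)$.

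We prove by induction on $s$ the stronger statement
$$f_s(p)\ge\kappa_s^{\,p}\quad\text{for all }0<p\le1,\qquad \kappa_s=\frac{N(M-s)}{M(N-s)}. \tag{17}$$
For $s=0$ it follows from (1) and Jensen's inequality.

Let $s\le k-2$. Put $n=N-s\ge2$, $\mu=M-s$ and $\beta=\kappa_{s+1}/\kappa_s=\frac{n(\mu-1)}{\mu(n-1)}$. Fix $U$, project the other $\mu$ columns onto the orthogonal complement of its span, and normalize them. Their Gram matrix $\mathbf G$ has unit diagonal and rank at most $n$. Adding column $j$ to $U$ changes $z_i$ to $z_i(1-|G_{ij}|^2)$.

The matrix $\mathrm{Diag}(z_i^{-p/2})\mathbf G$ also has rank at most $n$, so its squared Frobenius norm is at least its squared trace divided by $n$. With $Z_p=\mu^{-1}\sum_iz_i^{-p}$, this gives
$$\sum_{i\ne j}z_i^{-p}(1-|G_{ij}|^2)\le\mu^2\big(Z_p-Z_{p/2}^2/n\big).$$
Combine this with the tangent bound $x^{-p}\ge\beta^p(1+p-p\beta x)$ at $x=1-|G_{ij}|^2$ to get
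$$\frac1{\mu(\mu-1)}\sum_{i\ne j}\big(z_i(1-|G_{ij}|^2)\big)^{-p}\ge\beta^p\Big[\Big(1-\frac p{n-1}\Big)Z_p+\frac p{n-1}Z_{p/2}^2\Big].$$
Both coefficients are nonnegative. Now average over $U$. The induction hypothesis gives $\mathrm EZ_p\ge\kappa_s^p$ and $\mathrm EZ_{p/2}^2\ge f_s(p/2)^2\ge\kappa_s^p$. Hence $f_{s+1}(p)\ge(\beta\kappa_s)^p$, which proves (17) and therefore (15). ∎

For $k=2\le N$, ETFs give equality in (15). For tight frames and $k\ge N$, the right side is the value obtained by volume sampling of the columns [21].

The bound is asymptotically sharp. For a Haar frame with $k<N<M$ and $s=k-1$, the variable $\delta z_i$ is the squared projection of a unit vector onto a uniform $(N-k+1)$-dimensional subspace of $\mathbb C^{M-k+1}$. It has the $\mathrm{Beta}(N-k+1,M-N)$ law, whose inverse moment is $(M-k)/(N-k)$. Transposing the unitary matrix handles $k>N$. Thus
$$\mathrm E_{\mathbf A}\,\eta_k(\mathbf A)=\frac NM\cdot\frac{M-r}{|N-k|},\qquad k\ne N.$$
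Consequently, if $N/M\to\delta$ and $k/M\to\rho$ with $\delta\ne\rho$ in $(0,1)$,
$$\inf_{\mathbf A}\eta_k(\mathbf A)\ \longrightarrow\ \frac{\delta\,(1-\min(\delta,\rho))}{|\delta-\rho|},$$
which is the MANOVA value. The limit is the same over unit norm frames, since with high probability all column norms of a Haar frame are $1+o(1)$.

## VI. Numerical Example

Take $N=2$, $M=3$, $\gamma=1$, and $\xi_i\in\{0,1\}$ with equal probabilities. Equation (5) becomes $\lambda^2+\frac32\lambda-2=0$. The MSE of each matrix below is an exact average over the eight activity patterns, with $\boldsymbol e_1,\boldsymbol e_2$ the standard basis.

| Case | Sum MSE |
|---|---|
| Lower bound $Mm_*$ | 0.8105 |
| ETF (three unit vectors at $120^\circ$) | 0.8125 |
| Columns $\boldsymbol e_1,\boldsymbol e_1,\boldsymbol e_2$ | 0.8333 |
| Columns $\sqrt{3/2}\,\boldsymbol e_1,\sqrt{3/2}\,\boldsymbol e_2,\mathbf 0$ | 0.9000 |
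| AMP prediction for i.i.d. $\mathbf A$ | 0.8860 |

The ETF is within $0.3\%$ of the bound already at this size. The last row shows that the i.i.d. prediction is not itself a lower bound.

## VII. Conclusion

The message passing prediction for a tight frame is a lower bound on the MSE of every measurement matrix, and a matrix can approach it only if its per component variances approach the predicted ones. For bounded hyperpriors, ETFs attain the bound up to an additive constant. The MANOVA values of the noise amplification and of the mutual information are likewise asymptotically optimal.

We do not claim that ETFs are exact minimizers at every finite size. In particular, an ETF with a rank deficient $k$-subset has infinite $\eta_k$. The per component statements also assume known hyperparameters, although the MSE bound applies to every estimator.
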